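# Lower Bounds for the Exact Geometric Transportation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ red and blue points in the plane carry integer supplies and demands. Agarwal, Fox, Panigrahi, Varadarajan, and Xiao showed that an optimal transportation map under an $L_p$ metric can be found in $O(n^2\operatorname{polylog} n)$ steps, however large the supplies are, when distances are handled as exact reals. We prove three limits on improving their algorithm:

- For the Euclidean metric, no algorithm that accesses its rational input only through $+,-,\times,\div$ and comparisons is strongly polynomial, even for unit supplies. If its number of operations is bounded in terms of $n$, then on some input it computes a number $2^{\Omega(n)}$ times longer than the input. The bound is unconditional, and it is tight up to the constant in the exponent.
- For every $L_p$ metric, with supplies written in binary, the problem is P-hard, even for point sets of spread $O(\sqrt n)$.
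- Moving supply between two points can take the optimal map through $2^{\Omega(n)}$ different supports. An algorithm that examines the supplies in rounds of polynomially many sign tests of polynomial degree needs $\Omega(n/\log n)$ rounds to find the support. The algorithm of Agarwal et al. uses $O(n\log n)$.

## 1 Introduction

Let $R$ and $B$ be sets of red and blue points in $\mathbb R^2$, with $n$ points in total. Each point $v$ has a positive integer $\lambda(v)$, called its *supply* if $v$ is red and its *demand* if $v$ is blue, and the two totals agree. A *transportation map* is a nonnegative integer matrix $\tau$, indexed by $R\times B$, whose row and column sums are given by $\lambda$. Its cost is $\mu(\tau)=\sum\tau(r,b)\|r-b\|_p$, and its *support* is the set of pairs with $\tau(r,b)>0$. The *transportation problem* is to minimize $\mu$. For $\lambda\equiv1$ it is geometric bipartite matching. The *spread* of an instance is its diameter divided by its smallest interpoint distance.

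Agarwal et al. [1] gave two approximation algorithms for this problem and one exact algorithm. Near-linear time approximation schemes have since been found [9, 14]. The exact algorithm is a geometric implementation of Orlin's minimum cost flow algorithm [17]. It performs $O(n\log n)$ augmentations, one after another, and takes $O(n^2\operatorname{polylog} n)$ time. As is customary in computational geometry, it treats distances as exact real numbers. Conditional lower bounds for transportation are known when the dimension grows with $n$ [18], but they do not apply to the plane.

In the sense of Tardos [20], an algorithm is *strongly polynomial* if it performs $n^{O(1)}$ additions, subtractions, multiplications, divisions and comparisons, and all the numbers it computes from a rational input have polynomial length. Orlin's algorithm meets this definition for $L_1$ and $L_\infty$. For $L_2$, one has to compare sums of square roots. Whether a Turing machine can do so in polynomial time is a long-standing question; see [8]. Tiwari [21] showed that polynomially many arithmetic operations in the input length suffice, but his numbers can be exponentially long.

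We know of two related kinds of lower bound. Hochbaum [12] ruled out strongly polynomial algorithms for certain nonlinear allocation problems, where the number of operations is unbounded already in fixed dimension. For transportation, $2^{O(n)}$ operations always suffice. Cucker, Shub, and Smale [5] used hypersurfaces of exponential degree to prove lower bounds in Koiran's weak model [15], which restricts the degrees of the functions computed. Strong polynomiality imposes no such restriction.

As for parallel algorithms, flow problems in general graphs are P-complete [11], and Mulmuley [16] derived unconditional lower bounds for them from their parametric complexity. Planar minimum cost flow is in NC when all numbers are polynomially bounded [19]. Zadeh [22] built networks with exponentially many successive shortest paths. Disser and Skutella [7] gave a simpler gadget with this behavior and used it to prove NP-hardness of parametric flow questions. We are not aware of an earlier P-hardness result for planar transportation or planar minimum cost flow.

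**Our results.** Our first result (Section 2) is that Euclidean bipartite matching in the plane has no strongly polynomial algorithm in Tardos's sense, even a randomized one. Neither does the comparison of a sum of square roots with a rational number. More precisely, for large even $n$ and every $L\ge n$, some input of length $O(nL)$ forces either $\Omega(L)$ operations or a number of $2^{\Omega(n)}L$ bits. The proof turns a bound on bit length into a bound on degree by counting rational points on curves.

In this model the algorithm must handle all rational inputs. It cannot round, read numerators or denominators, or be told the input length. The result therefore has no bearing on the Turing complexity of sums of square roots.

Our second result (Section 3) is that planar transportation with binary supplies is P-hard under every $L_p$ metric, and P-complete under $L_1$ and $L_\infty$. We realize an uncapacitated form of the Disser–Skutella gadget with a constant number of points per level, and show that it solves a knapsack problem that Karloff and Ruzzo [13] proved P-complete. It follows that minimum cost flow with binary data is P-complete on planar graphs of bounded pathwidth.

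Our third result (Section 4) uses the same point set to bound the adaptivity of algorithms that examine the supplies through sign tests. With polynomially many tests of polynomial degree per round, the $O(n\log n)$ rounds of [1] are optimal up to a factor of $O(\log^2n)$.

## 2 An Exponential Bound without Square Roots

The *size* of a rational number is the larger of the bit lengths of its numerator and denominator in lowest terms. The *length* of an instance is the sum of the sizes of its numbers.

An *arithmetic algorithm* has three kinds of operation. It may apply $+,-,\times,\div$ to input numbers, rational constants and earlier results. It may test whether such a number is negative, zero or positive. It may also toss a fair coin. The next operation, and finally the matching it returns, may depend arbitrarily on $n$ and on the outcomes of earlier tests and tosses.

### 2.1 A high-level description

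We construct a family of instances in which two matchings compete. They tie on a hypersurface of exponential degree. This alone proves nothing. For example, the condition "$x>2^{2^k}$ and $y>x^{2^k}$" can be decided with $O(k)$ operations on numbers of polynomial size. One squares $2$ repeatedly, stopping if the result reaches $x$, and computes $x^{2^k}$ only after learning that $x$ has at least $2^k$ bits.

Our hypersurface has a second property: it contains very many rational points of small size. We show that a rational function whose values at many of these points have small size must have low degree *on the hypersurface*. We then show that restricting a function of moderate degree to the hypersurface cannot reduce its degree. One operation at most doubles the degree, so by induction the degree stays low throughout the computation. Such a computation cannot detect a tie.

### 2.2 Construction of the instances

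Let $n$ be large and even, and put $k=\lfloor(n-4)/8\rfloor$. Take the $n$ lattice points on the boundary of $[0,n/2-2]\times[0,2]$, colored by the parity of the coordinate sum. The boundary cycle splits into two perfect matchings. Let $M_1$ be the one that matches $(0,0)$ with $(1,0)$, and let $M_0$ be the other.

Let $\Omega=(0,\frac1{8k})^{k+1}$. For $(u,s)=(u_1,\dots,u_k,s)\in\Omega$, the instance $\Sigma(u,s)$ is obtained as follows. For each $i\le k$, move $(4i-3,0)$ and $(4i-2,0)$ down by $u_i$. Then move $(1,2)$ to the right by $s$. Define
$$\Delta(u,s)=\sum_{i=1}^k\Bigl(\sqrt{1+u_i^2}-1\Bigr)-s .$$

**Lemma 1.** *The unique optimal Euclidean matching of $\Sigma(u,s)$ is $M_0$ if $\Delta(u,s)>0$, and $M_1$ if $\Delta(u,s)<0$.*

*Proof.* Before the points move, $M_0$ and $M_1$ cost $n/2$. Every other matching uses a pair at distance more than $2$, so it costs more than $n/2+1$. The total displacement is less than $1/2$, so only $M_0$ and $M_1$ can be optimal afterwards.

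The $i$th move stretches two edges of $M_1$ to length $\sqrt{1+u_i^2}$ and changes no length in $M_0$. The last move adds $s$ to $\mu(M_0)$ and subtracts $s$ from $\mu(M_1)$. Hence $\mu(M_1)-\mu(M_0)=2\Delta(u,s)$. ∎

**Rational ties.** Fix an integer $L\ge n$, and let $I=\{2^L,\dots,2^{L+1}-1\}$. Define the rational map $\varphi(t_1,\dots,t_k)=(u,s)$ by
$$u_i=\frac{2t_i}{t_i^2-1},\qquad s=\sum_{i=1}^k\frac2{t_i^2-1}.$$
For $t\in I^k$ we have $\varphi(t)\in\Omega$ and $\sqrt{1+u_i^2}=(t_i^2+1)/(t_i^2-1)$, so $\Delta(\varphi(t))=0$. We call $\Sigma(\varphi(t))$ a *tie instance*. Its length is $O(nL)$.

### 2.3 Degree analysis

Write a rational function $g$ in lowest terms. We let $\deg g$ be the larger of the total degrees of its numerator and denominator, and $\deg_i g$ the larger of their degrees in the $i$th variable. Constants have degree zero. We say that $g$ is *regular* at a point if the denominator is nonzero there. The degree of a sum, difference, product or quotient is at most the sum of the two degrees.

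We use the Schwartz–Zippel lemma: a nonzero polynomial of degree $E$ vanishes on at most an $E/2^L$ fraction of any grid $I^j$. We also use the following bound, which comes from the determinant method of Bombieri and Pila [2]. The *height* of a rational projective point is the largest absolute value of its coprime integer coordinates.

**Lemma 2** (Castryck, Cluckers, Dittmann, and Nguyen [3, Theorem 2])**.** *There is an absolute constant $c\ge1$ such that, for all $\delta\ge1$ and $H\ge1$, an integral curve of degree $\delta$ in $\mathbb P^2_{\mathbb Q}$ has at most $c\,\delta^4H^{2/\delta}$ rational points of height at most $H$.*

**From size to degree.** The next lemma improves an exponential bound on the degree to one that depends only on the sizes of the values.

**Lemma 3.** *Let $E\ge1$ and $S\ge L+1$, and let $g\in\mathbb Q(t_1,\dots,t_k)$ have degree at most $E$. Let $X\subseteq I^k$ have density at least $\gamma$, where $\gamma\ge32cE^42^{-L/2}$. If $g$ is regular and has a value of size at most $S$ at every point of $X$, then $\deg_i g\le8S/L$ for every $i$.*

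*Proof.* Write $g=g_1/g_2$ in lowest terms, and let $e=\deg_i g$. We may assume $e\ge1$. View $g_1$ and $g_2$ as polynomials in $t_i$. The product of their leading coefficients and their resultant is a nonzero polynomial in the other variables, of degree at most $2E+2E^2\le4E^2$.

Call a grid line in direction $i$ *good* if this product is nonzero on it. The fraction of lines that are not good is at most $4E^2/2^L\le\gamma/2$. Some good line therefore contains at least
$$\tfrac\gamma2\,2^L\ge16cE^42^{L/2}$$
points of $X$.

On this line, $g_1$ and $g_2$ restrict to coprime univariate polynomials, and the larger of their degrees is $e$. The plane curve $y\,g_2(t_i)=g_1(t_i)$ is integral, because its equation is linear in $y$ with coprime coefficients. Its degree is $e$ or $e+1$, hence at most $2E$.

Each point of $X$ on the line gives a different rational point of the curve. If $g$ has value $a/b$ there, in lowest terms, the point is $[t_ib:a:b]$, and its height is at most $2^{2S}$. Lemma 2 gives
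$$16cE^42^{L/2}\le c(2E)^42^{4S/e},$$
so $e\le8S/L$. ∎

**Restriction to the ties.** We now compare the degree of a function $f(u,s)$ with the degrees of $f\circ\varphi$. The main task is to show that the substitution creates no common factor.

**Lemma 4.** *Let $D\ge1$ satisfy $8kD^3<2^k$, and let $f\in\mathbb Q(u,s)$ be nonzero with $\deg f\le D$. Then $f\circ\varphi$ is a well-defined nonzero rational function, and*
$$\deg f\le\frac12\sum_{i=1}^k\deg_i(f\circ\varphi).$$

*Proof.* Change variables to $z_i=(t_i+1)/(t_i-1)$. These Möbius substitutions preserve every $\deg_i$. The map $\varphi$ becomes
$$u_i=\frac{z_i-z_i^{-1}}2,\qquad s=\sum_i w_i-k,\qquad\text{where } w_i=\frac{z_i+z_i^{-1}}2 .$$
For $P\in\mathbb C[u,s]$, let $\hat P$ be its image in the ring $\Lambda=\mathbb C[z_1^{\pm1},\dots,z_k^{\pm1}]$. This ring has unique factorization, and its units are the nonzero multiples of monomials.

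Define the *width* of a nonzero element of $\Lambda$ as the sum, over $i$, of the difference between the largest and smallest exponents of $z_i$ in it. Width is additive under multiplication, and only units have width zero. Write $f=P/Q$ in lowest terms.

*Step 1: $\hat P$ is nonzero and has width at least $2\deg P$, and likewise for $Q$.* Let $m=\deg P$, and let $P_m$ be the homogeneous part of $P$ of degree $m$. For $\sigma\in\{\pm1\}^k$, give the monomial $z^\alpha$ the weight $\sigma\cdot\alpha$. The part of $\hat P$ of weight $m$ is $P_m(v,\sigma\cdot v)$, where $v_i=\sigma_iz_i^{\sigma_i}/2$.

This part vanishes only if $s-\sigma\cdot u$ divides $P_m$, which happens for at most $m$ sign vectors. Since $2m<2^k$, there is a $\sigma$ such that it happens for neither $\sigma$ nor $-\sigma$. Then $\hat P$ has monomials of weights $m$ and $-m$, so its width is at least $2m$.

*Step 2: $\hat P$ and $\hat Q$ are coprime in $\Lambda$.* The ideal $(P,Q)$ contains a nonzero $\Theta\in\mathbb C[u]$ of degree at most $2D^2$. If $P$ or $Q$ is free of $s$, take that polynomial; otherwise take their resultant in $s$. The element $\hat\Theta$ is nonzero and has width at most $4kD^2$. It therefore has at most $4kD^2$ prime factors.

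Suppose that a prime $F\in\Lambda$ divides $\hat P$ and $\hat Q$. Then it divides $\hat\Theta$. Let $\sigma\in\{\pm1\}^k$ act on $\Lambda$ by replacing $z_i$ with $-1/z_i$ whenever $\sigma_i=-1$. This action fixes $u_i$ and sends $w_i$ to $\sigma_iw_i$. It fixes $\hat\Theta$, so the orbit of the ideal $(F)$ has at most $4kD^2$ members. The stabilizer of $(F)$ thus has at least $2^k/(4kD^2)$ elements.

Let $K$ be the fraction field of $\Lambda/(F)$, and denote images in $K$ by bars. For every $\sigma$ in the stabilizer,
$$P(\bar u,\ \sigma\cdot\bar w-k)=Q(\bar u,\ \sigma\cdot\bar w-k)=0. \tag{1}$$
The field $K$ has transcendence degree $k-1$ over $\mathbb C$. It is algebraic over both $\mathbb C(\bar w)$ and $\mathbb C(\bar u)$, since $z_i^2-2w_iz_i+1=0$ and $z_i^2-2u_iz_i-1=0$.

In particular, $\bar w_1,\dots,\bar w_k$ span a complex vector space of dimension at least $k-1$. The fibers of $\sigma\mapsto\sigma\cdot\bar w$ are therefore contained in lines, and a line contains at most two vertices of the cube. By (1), the polynomials $P(\bar u,\cdot)$ and $Q(\bar u,\cdot)$ have at least $2^k/(8kD^2)>D$ distinct roots in $K$. Both are identically zero.

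Thus all coefficients of $P$ and $Q$, as polynomials in $s$, lie in the kernel of $\mathbb C[u]\to K$. Since $\mathbb C(\bar u)$ has transcendence degree $k-1$, this kernel is a prime ideal of height one. It is generated by one nonconstant polynomial, which then divides both $P$ and $Q$. This is a contradiction.

By Step 2, the numerator and denominator of $f\circ\varphi$ in lowest terms are $\hat P$ and $\hat Q$, up to units of $\Lambda$. Both widths are therefore at most $\sum_i\deg_i(f\circ\varphi)$. Step 1 completes the proof. ∎

### 2.4 Following a computation

Set $T=\lfloor L/12\rfloor$ and $S=2^{k/4}L$. The *path* of a deterministic algorithm on an input is its sequence of test outcomes. Call $t\in I^k$ *stable* if the algorithm follows the same path on $\Sigma(u,s)$ for all rational $(u,s)$ in some neighborhood of $\varphi(t)$.

**Lemma 5.** *Let $n$ be sufficiently large. Suppose that, on every tie instance, a deterministic arithmetic algorithm halts within $T$ operations and computes only numbers of size at most $S$. Then at least $9/10$ of the points of $I^k$ are stable.*

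*Proof.* The tie instances follow at most $3^T$ paths. Call a path *heavy* if the set $X\subseteq I^k$ of points that follow it has density at least $\gamma=3^{-T}/20$. The other paths account for at most $1/20$ of $I^k$.

Fix a heavy path. Executing it symbolically associates a function $f\in\mathbb Q(u,s)$ with each number. Every divisor is nonzero in an actual execution. So, for each $t\in X$, the function $f$ is regular at $\varphi(t)$, and its value there is the number computed.

For an input number or a constant, $\deg f\le1$ and $\deg(f\circ\varphi)\le2k$. Hence every $f\circ\varphi$ has degree at most $E=2k\cdot2^T$. Since $L\ge n$ and $n$ is large,
$$\frac{32cE^42^{-L/2}}{\gamma}=10240\,ck^4\,48^T\,2^{-L/2}\le10240\,ck^4\,2^{-L/30}\le1 .$$
Lemma 3 now gives $\deg_i(f\circ\varphi)\le8\cdot2^{k/4}$ for every computed number and every $i$.

We claim that every $f$ on the path has degree at most $D_0=4k\,2^{k/4}$. If this holds for the operands of an operation, then its result $f$ has degree at most $2D_0$. For large $k$,
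$$8k(2D_0)^3=4096\,k^42^{3k/4}<2^k .$$
So either $f=0$, or Lemma 4 applies and gives $\deg f\le\frac k2\cdot8\cdot2^{k/4}=D_0$. The claim follows by induction.

By the claim and Lemma 4, every tested function $f\ne0$ satisfies $f\circ\varphi\ne0$. Discard the points $t$ at which the numerator of some such $f\circ\varphi$ vanishes. Over all heavy paths, this removes at most a fraction $3^TTE/2^L\le1/20$ of $I^k$.

Consider a remaining point $t$ on a heavy path. Each function tested on this path is either identically zero, or continuous and nonzero at $\varphi(t)$. Each divisor is also continuous and nonzero there. Hence $t$ is stable. ∎

The main result of this section now follows.

**Theorem 1.** *Let $n$ be a sufficiently large even integer, and let $L\ge n$ be an integer. Suppose that an arithmetic algorithm returns an optimal Euclidean bipartite matching, with probability at least $2/3$, on every planar instance of $n$ points with rational coordinates. Then there is an instance of length $O(nL)$ on which some execution either performs more than $L/12$ operations or computes a number of size more than $2^{n/33}L$. This holds even if the algorithm is only required to be correct on the rational instances $\Sigma(u,s)$.*

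*Proof.* Suppose not, and note that $2^{n/33}L\le S$ for large $n$. Each setting of the first $T$ coin tosses gives a deterministic algorithm, cut off after $T$ operations, to which Lemma 5 applies. By averaging, some $t$ is stable for at least $9/10$ of these settings. Write $\varphi(t)=(u,s)$.

There are finitely many settings. So, for a sufficiently small rational $\varepsilon>0$, at least $9/10$ of them give the same output on $\Sigma(u,s-\varepsilon)$ and $\Sigma(u,s+\varepsilon)$. By Lemma 1, no output is correct on both instances. The two success probabilities sum to at most $11/10<4/3$, a contradiction. ∎

**Corollary 1.** *No strongly polynomial arithmetic algorithm solves Euclidean bipartite matching or Euclidean transportation in the plane. None decides, for positive rationals $x_1,\dots,x_k,y$, whether $\sum_i\sqrt{x_i}>y$.*

*Proof.* Given a strongly polynomial algorithm for matching, choose $L=n^{O(1)}$ larger than $n$ and than twelve times its number of operations. On inputs of length $O(nL)$ its numbers have size $n^{O(1)}$, contradicting Theorem 1. Transportation includes matching, and one sign test on the returned map distinguishes $M_0$ from $M_1$. An algorithm for the last problem solves $\Sigma(u,s)$ with $O(k)$ further operations, by taking $x_i=1+u_i^2$ and $y=s+k$. ∎

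### 2.5 A matching upper bound

If the number of operations is bounded by any function of $n$, then Theorem 1 with large $L$ forces a number $2^{\Omega(n)}$ times longer than the input. Growth of this order is also sufficient.

**Lemma 6.** *A planar Euclidean transportation instance of length $N$ can be solved with $2^{O(n)}$ arithmetic operations and comparisons, on numbers of size $2^{O(n)}N$.*

*Proof.* Start from a greedily chosen feasible map and cancel minimum mean cycles [10], keeping costs as formal combinations of distances. This takes $n^{O(1)}$ steps. When the cycles are found by Karp's method [4], each comparison of costs involves at most four walks of at most $n$ arcs. It thus asks for the sign of a combination of $m=O(n)$ square roots.

Write this combination as $\alpha+\beta\sqrt{x_m}$, where $\alpha$ and $\beta$ are multilinear expressions in the other roots. Its sign is determined by the signs of $\alpha$, $\beta$ and $\alpha^2-\beta^2x_m$, which we find recursively. The recursion takes $2^{O(m)}$ operations. Each number in it is an integer polynomial in the initial coefficients and radicands, whose degree and coefficient lengths are $2^{O(m)}$. ∎

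## 3 A P-Hardness Result

In this section $p\in[1,\infty]$ is arbitrary. Given nonnegative integers $x,a_1,\dots,a_k$, define their *folding sequence* by
$$y_0^*=x,\qquad y_i^*=|y_{i-1}^*-a_i|. \tag{2}$$
We build a set of $O(k)$ points, depending only on $k$, whose optimal map evaluates (2) when $x$ and the $a_i$ are written into the supplies. The points form nested rings, and each ring takes one absolute value. As a network, a ring is one level of the counting gadget of [7], with the capacities absorbed into the supplies.

### 3.1 Construction of the point set

Let $\Pi$ consist of the $24$ lattice points $z$ with $\|z\|_\infty=3$, together with $(\pm2,0)$ and $(0,\pm4)$. See Figure 1.

```
      o
o o o N o o o
o           o
o           o
W o       o E
o           o
o           o
o o o S o o o
      o
```
**Figure 1.** The pattern $\Pi$ and its four terminals.

Let $\Phi(z_1,z_2)=(3z_2,3z_1)$. For $1\le i\le k$, *level* $i$ is $\Phi^{i-1}(\Pi)$. Level $k+1$ is the image under $\Phi^k$ of the $15$ points of $\Pi$ with $0\le z_2\le3$. There are $n=28k+15$ points in all. A point $v=\Phi^{i-1}(z)$ of level $i$ is red if $z_1+z_2+i$ is odd, and blue otherwise. Its *radius* is $\rho(v)=3^{i-1}/2$.

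We define a graph $G$ on these points. Two points of the same level are adjacent if their preimages in $\Pi$ are lattice neighbors. In addition, for $i\le k$, the point $\Phi^{i-1}(0,\pm4)$ is adjacent to $\Phi^i(\pm2,0)=\Phi^{i-1}(0,\pm6)$, with matching signs.

Let $E_i,N_i,W_i,S_i$ be the images under $\Phi^{i-1}$ of $(3,0),(0,3),(-3,0),(0,-3)$. For $i\le k$, these *terminals* lie on a cycle of $G$, which we call *ring* $i$. One path joins $N_i$ to $E_{i+1}$, and another joins $S_i$ to $W_{i+1}$. The last level joins $E_{k+1}$ to $W_{k+1}$ by a path. The red points $q^+=(2,0)$ and $q^-=(-2,0)$ are leaves attached to $E_1$ and $W_1$.

**Lemma 7.** *Every edge of $G$ is an axis-parallel segment joining a red point $r$ to a blue point $b$, and it has length $\rho(r)+\rho(b)$. Every other red–blue pair satisfies $\|r-b\|_p\ge\rho(r)+\rho(b)+1$.*

*Proof.* The claim about edges is immediate from the definitions. For the other pairs it suffices to consider $p=\infty$. The quantity $\|r-b\|_\infty-\rho(r)-\rho(b)$ is an integer. It is positive exactly when the closed $L_\infty$ balls of these radii around $r$ and $b$ are disjoint.

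Within one level, the balls are cells of a square grid. Two cells of opposite colors meet only if they share a side, and then their centers are adjacent in $G$.

The balls of level $i$ lie in the region $\frac12 3^i\le\|z\|_\infty\le\frac12 3^{i+1}$. Only those corresponding to $(0,\pm4)$ reach its outer boundary, and only those corresponding to $(\pm2,0)$ reach its inner boundary. So balls of different levels also meet only if their centers are adjacent in $G$. ∎

**Valves.** The terminals divide ring $i$ into four *arcs*, which we orient as $S_iE_i$, $E_iN_i$, $S_iW_i$ and $W_iN_i$. On each arc, either the second or the third edge is traversed from red to blue. We call that edge the *valve* of the arc.

**Perturbation.** Let $\eta_i=2^{-i}/(2n)$. On each of the two arcs ending at $N_i$, choose an interior point whose two edges are collinear. Slide it along the arc by $\eta_i$, forward if it is blue and backward if it is red. This gives the final point set. All edges of $G$ remain axis-parallel.

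**Supplies.** Fix an integer $M>x+\sum_ia_i$. Let $\tau_0$ equal $M$ on the edges of $G$ other than valves, and zero on all other pairs. Let $\lambda_0$ be its row and column sums. Every point meets an edge that is not a valve, so $\lambda_0\ge M$. Define
$$\beta(q^+)=x,\quad\beta(q^-)=-x,\quad\beta(E_i)=-a_i,\quad\beta(W_i)=a_i\qquad(1\le i\le k),$$
and let $\beta=0$ elsewhere. Put $\lambda=\lambda_0+\beta$ on red points and $\lambda=\lambda_0-\beta$ on blue points. These are positive integers. Total supply equals total demand because $\sum_v\beta(v)=0$.

### 3.2 Cost analysis

For the final point set, define the reduced cost $\bar c(r,b)=\|r-b\|_p-\rho(r)-\rho(b)$, and let
$$\mu_0=\sum_v\lambda(v)\rho(v)+\sum_{r,b}\tau_0(r,b)\,\bar c(r,b).$$
This is an explicit rational number, since $\tau_0$ is supported on axis-parallel edges.

**Lemma 8.** *The instance has a unique optimal map. It sends $\max(0,y_{i-1}^*-a_i)$ units through the valve of $E_iN_i$ and $\max(0,a_i-y_{i-1}^*)$ units through the valve of $W_iN_i$. Its cost is $\mu_0+2\sum_{i=1}^k\eta_iy_i^*$.*

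*Proof.* We first optimize over maps supported on $G$, and then exclude all other maps.

*Stage 1.* For a map $\tau$ supported on $G$, regard $f=\tau-\tau_0$ as a signed flow, counted positively from red to blue. Its net outflow at each point $v$ is $\beta(v)$. Along an oriented arc, $f$ has a constant value. This value equals $\tau$ on the valve, so it is nonnegative.

Put $y_0=x$. This amount flows from $q^+$ into $E_1$ and from $W_1$ into $q^-$. Suppose inductively that $y_{i-1}$ units enter ring $i$ from the inside at $E_i$ and return to the inside at $W_i$. Let $d_i=y_{i-1}-a_i$. Conservation at $E_i$ and $W_i$ says that the four arc flows satisfy
$$f_{EN}=f_{SE}+d_i,\qquad f_{WN}=f_{SW}-d_i .$$
So the same amount $y_i=f_{EN}+f_{WN}=f_{SE}+f_{SW}$ leaves the ring at $N_i$ and enters it at $S_i$. This continues the induction. The last level returns $y_k$ units from $N_k$ to $S_k$.

The four arc flows are nonnegative, so $y_i\ge|d_i|$. Equality holds exactly when
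$$f_{EN}=f_{SW}=\max(0,d_i),\qquad f_{WN}=f_{SE}=\max(0,-d_i). \tag{3}$$
Choosing (3) in every ring gives a flow with $y_i=y_i^*$. All its values have absolute value less than $M$. Adding it to $\tau_0$ therefore gives a feasible map $\tau^*$.

Each point that was slid in ring $i$ contributes $2\eta_i$ to the reduced cost of a unit of flow along its arc. Edges that meet no such point have reduced cost zero. Thus
$$\mu(\tau)=\mu_0+2\sum_{i=1}^k\eta_iy_i .$$
Let $\varepsilon_i=y_i-|y_{i-1}-a_i|\ge0$. Induction and the triangle inequality give $|y_i-y_i^*|\le\sum_{j\le i}\varepsilon_j$, and hence $y_i-y_i^*\ge\varepsilon_i-\sum_{j<i}\varepsilon_j$. It follows that
$$\mu(\tau)-\mu(\tau^*)\ge2\sum_{j=1}^k\varepsilon_j\Bigl(\eta_j-\sum_{j<i\le k}\eta_i\Bigr).$$
Every expression in parentheses is positive. So $\tau^*$ is the unique cheapest map supported on $G$.

*Stage 2.* No point has moved by more than $1/(4n)$, and no edge of $G$ has two moved endpoints. By Lemma 7, $|\bar c|\le1/(4n)$ on edges of $G$, and $\bar c\ge1/2$ on all other pairs.

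Suppose that a map $\tau$ uses a pair outside $G$. Decompose the circulation $\tau^*-\tau$ into simple cycles that agree with it in sign, and take a cycle through that pair. Pushing one unit around this cycle keeps $\tau$ feasible. It increases $\tau$ only on edges of $G$, and it decreases $\tau$ on at least one other pair. The cost changes by at most $-1/2+n/(4n)<0$, so $\tau$ is not optimal. ∎

### 3.3 The reduction

In the *superincreasing knapsack problem*, we are given a target $h$ and positive integers $a_1,\dots,a_m$, all in binary, with $a_i>\sum_{j>i}a_j$ for every $i$. The question is whether some subset sums to $h$. Karloff and Ruzzo [13] proved that this problem is P-complete.

**Theorem 2.** *Fix $p\in[1,\infty]$, and consider planar $L_p$ transportation instances with rational coordinates and binary supplies. Deciding whether some optimal map uses a given pair is P-hard under NC reductions, and P-complete if $p\in\{1,\infty\}$. Computing the optimal cost exactly is P-hard under NC reductions with two queries, even when that cost is rational.*

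*Proof.* Given a knapsack instance, put $x=|2h-\sum_ia_i|$. Some subset sums to $h$ if and only if $x$ is a signed sum $\pm a_1\pm\dots\pm a_m$.

In a nonnegative signed sum of $a_i,\dots,a_m$, the term $a_i$ must have a plus sign. Signed sums are also closed under negation. Hence $y_{i-1}^*$ is a signed sum of $a_i,\dots,a_m$ if and only if $y_i^*$ is a signed sum of $a_{i+1},\dots,a_m$. The knapsack instance is therefore solvable exactly when $y_m^*=0$.

Set $k=m+1$ and $a_k=0$, and build the transportation instance of Section 3.1. This can be done in NC. By Lemma 8, the valve of $E_kN_k$ carries $y_m^*$ units in the unique optimal map. Since P is closed under complement, the first problem is P-hard. For $p\in\{1,\infty\}$, it is in P by linear programming.

For the second problem, also build the instance with $a_k=1$. Subtract from each optimal cost its own value of $\mu_0$. The second result minus the first is $2\eta_k(|y_m^*-1|-y_m^*)$, which is positive exactly when $y_m^*=0$. ∎

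The graph $G$ is planar and has maximum degree three. Taking pairs of consecutive levels as bags shows that it has bounded pathwidth. Directing its edges from red to blue, with their lengths as costs, gives the following.

**Corollary 2.** *With binary costs and supplies, deciding whether some minimum cost flow uses a given arc is P-complete for uncapacitated planar networks of maximum degree three and bounded pathwidth.*

### 3.4 Extension to bounded spread

The point set above has exponential spread. We can avoid this by using more points. Let ring $i$ consist of all lattice points with $\|z\|_\infty=3i$. Place its terminals on the coordinate axes, exchanging the roles of the axes from one ring to the next as before. Join $N_i$ to $E_{i+1}$, and $S_i$ to $W_{i+1}$, through the two lattice points between them. Keep $q^\pm$, and keep one half of ring $k+1$, from $E_{k+1}$ to $W_{k+1}$.

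Color a point red if its coordinate sum is even, give every point radius $1/2$, and let $G$ join lattice neighbors. Lemma 7 holds because nonadjacent lattice points of opposite colors have $L_\infty$ distance at least $2$. The graph differs from the earlier one only in the numbers of edges on its paths, so the rest of the construction and Lemma 8 are unchanged. There are now $\Theta(k^2)$ points, the diameter is $O(k)$, and all distances are at least $1/2$.

**Corollary 3.** *Theorem 2 holds for instances of spread $O(\sqrt n)$.*

## 4 A Near-Linear Bound on the Number of Rounds

Theorem 2 limits parallel algorithms only if $\mathrm P\ne\mathrm{NC}$. We now prove an unconditional bound in a decision tree model, following Mulmuley's idea of using parametric complexity [16].

A *$(Q,\delta)$-algorithm* knows the points and may compute anything about them for free. It learns about the supplies and demands in rounds. In each round it deterministically chooses at most $Q$ real polynomials of degree at most $\delta$ in the numbers $\lambda(v)$, and receives their signs. At the end it must name the support of an optimal map.

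The exact algorithm of [1] fits this model with $\delta=1$ and $Q=O(n^2)$. Its flows, imbalances and scale are linear forms in the supplies. Each of its $O(n\log n)$ augmentations and scaling phases needs a constant number of rounds of comparisons among these forms. For points on a line, a single round suffices, because comparing the red and blue prefix sums determines the order-preserving map, which is optimal [6].

**Theorem 3.** *For every $k\ge1$, there is a set of $n=28k+15$ points in the plane with the following properties under every $L_p$ metric. All supplies and demands involved are integers less than $2^{k+3}$.*

1. *As supply is moved from one red point to another, with everything else fixed, the unique optimal map takes $2^k+1$ different supports.*
2. *For $Q,\delta\ge1$, every $(Q,\delta)$-algorithm needs more than $(k-1)/\log_2(Q\delta+1)$ rounds in the worst case. This is $\Omega(n/\log n)$ when $Q$ and $\delta$ are polynomial in $n$.*

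*Proof.* Use the point set of Section 3.1 with $a_i=2^{k-i}$ and $M=2^{k+1}$, and let $x$ range over $\{0,\dots,2^k\}$. Increasing $x$ moves supply from $q^-$ to $q^+$. Every supply and demand is at most $3M+2^k<2^{k+3}$.

By induction, $y_i^*$ is an integer between $0$ and $2^{k-i}$. By Lemma 8, the optimal support determines the sign $\sigma_i\in\{-1,0,1\}$ of $y_{i-1}^*-a_i$ for every $i$. These signs determine $x$, because $y_k^*=|\sigma_k|$ and $y_{i-1}^*=a_i+\sigma_iy_i^*$. This proves the first claim.

For the second claim, we maintain a set of $m$ consecutive values of $x$ on which all answers so far agree. Initially $m=2^k+1$. On our instances, each test is a polynomial in $x$ of degree at most $\delta$. The tests of one round that are not identically zero have at most $Q\delta$ real roots in total. Removing these roots from the real line leaves at most $Q\delta+1$ open intervals, on each of which all the signs are constant. One of them contains $m'$ of our values, where
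$$m'+1\ge\frac{m+1}{Q\delta+1}.$$
We continue with those values.

If $(Q\delta+1)^j\le2^{k-1}$, then after $j$ rounds we have $m+1\ge(2^k+2)/2^{k-1}>2$. At least two values of $x$ remain. Their optimal supports differ, so the algorithm cannot yet stop. ∎
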